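# On Single Constraints in 2D Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval asks for a signal with a given Fourier magnitude, or equivalently a given autocorrelation. Kogan, Eldar and Oron rewrote the problem for a real $N\times N$ image as a 1D problem with $(N-1)^2$ extra constraints. They proved that one particular constraint gives uniqueness for almost all images, and conjectured the same for the others. We prove the conjecture and sharpen it to an exact test. If the polynomial of the image has alternating or symmetric Galois group, then a constraint fails precisely when that polynomial has a real zero and the image lies in an explicit linear subspace. For $N\ge4$ it follows that any one constraint suffices for all but finitely many values of a single pixel, whatever the other pixels are, provided two corners are nonzero. We also obtain uniqueness for most large images with a fixed number of gray levels and a normalized corner. Finally, we classify the polynomial constraints that give uniqueness almost everywhere, for real and for complex signals.

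## I. Introduction

In optics, crystallography and astronomy, detectors often record the Fourier magnitude of an object and lose its phase [1]. Whether the object can be recovered depends on the dimension. In 1D, zeros of the z-transform can be inverted without changing the magnitude, which produces exponentially many solutions [2], [3]. In 2D, almost every z-transform is irreducible, and only trivial ambiguities remain [2], [4].

Kogan, Eldar and Oron [5] connected the two cases. They showed that the autocorrelation of a real $N\times N$ image amounts to the 1D autocorrelation $\mathbf r$ of its vectorization together with $(N-1)^2$ further values. Their main theorem states that $\mathbf r$ and one of these values, a product of two corner pixels, determine almost every image. They left the other values as a conjecture. Their theorem also does not identify the good images, and it says nothing about quantized images, which form a null set.

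The closest related results also concern almost all signals; see [6] for a survey. Beinert and Plonka [7] proved that $\mathbf r$ and the modulus of one entry determine almost every complex signal. Edidin [8] described the variety of pairs with equal autocorrelation by means of a covering that orders the zeros, and derived a criterion for generic uniqueness under side conditions. Our use of permutations of the zeros is close to his viewpoint. For integer signals, factorization over $\mathbb Q$ is a classical way to find the *integer* solutions [9], but it does not exclude the many real ones.

In this work we find all real solutions, for each of the $(N-1)^2$ constraints and every image whose polynomial has Galois group $A_n$ or $S_n$ (Theorem 1). This proves the conjecture of [5]. It also shows that one free pixel can replace the $N^2$ generic pixels required there (Theorem 7), and it applies to quantized images (Theorem 8). The key step is an identity involving four zeros, which excludes every ambiguity except the inversion of a single zero. The remaining case turns out to be linear in the image.

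Section II fixes notation, and Section III proves the exact criterion. Section IV applies it to thin families of images. Section V treats arbitrary polynomial constraints. A Galois group is computed in the Appendix.

## II. The 1D and 2D Problems

### A. 1D Ambiguities

For $\mathbf x\in\mathbb R^{n+1}$, write $\mathbf r=\mathbf x\star\mathbf x$ for the sequence $r[\ell]=\sum_a x[a]x[a+\ell]$. Let $\tilde x[a]=x[n-a]$ be the reversed vector. We assume $x[0]x[n]\ne0$, which excludes shifts, and factor

$$P_{\mathbf x}(z)=\sum_{a=0}^n x[a]z^a=x[n]\prod_{k=1}^n(z-\beta_k).$$

For $\Gamma\subseteq\{1,\dots,n\}$, *flipping* the zeros in $\Gamma$ gives the vector $\mathbf x_\Gamma\in\mathbb C^{n+1}$ with

$$P_{\mathbf x_\Gamma}(z)=x[n]\prod_{k\notin\Gamma}(z-\beta_k)\prod_{k\in\Gamma}(1-\beta_kz).\tag{1}$$

Complementing $\Gamma$ reverses $\mathbf x_\Gamma$.

The coefficients of $P_{\mathbf x}P_{\tilde{\mathbf x}}$ are the values $r[\ell]$. Comparing zeros gives the standard fact [2], [3] that the real solutions of $\mathbf y\star\mathbf y=\mathbf r$ are exactly the real vectors among the $\pm\mathbf x_\Gamma$. The solutions $\pm\mathbf x$ and $\pm\tilde{\mathbf x}$ are called *trivial*.

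### B. 2D Constraints

Let $\mathbf X$ be a real $N\times N$ matrix with $N\ge2$, and let $\mathbf R$ be its 2D autocorrelation. Put $n=N^2-1$ and $x[mN+k]=X(m,k)$. By [5, Theorem 2], knowing $\mathbf R$ is the same as knowing $\mathbf r$ and the values $R(i,-j)$ for $1\le i,j\le N-1$.

Fix one such pair $(i,j)$ and set $\ell=iN-j$. Then $R(i,-j)=Q(\mathbf x)$, where

$$Q(\mathbf x)=\sum_{a=0}^{n-\ell}w_a\,x[a]x[a+\ell],\qquad w_a=\begin{cases}1,&(a\bmod N)\ge j,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

We use the same formula, without conjugation, for complex vectors. Reversal rotates the image by $180^\circ$ and preserves $\mathbf R$, so $Q(\tilde{\mathbf y})=Q(\mathbf y)$ identically.

Our problem is

$$\text{find }\mathbf y\in\mathbb R^{n+1}\quad\text{subject to}\quad\mathbf y\star\mathbf y=\mathbf r,\quad Q(\mathbf y)=R(i,-j).\tag{3}$$

We say that $R(i,-j)$ *determines* $\mathbf X$ if (3) has only trivial solutions. The main theorem of [5] says that $R(N-1,-(N-1))$ determines almost every $\mathbf X$.

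## III. An Exact Uniqueness Criterion

Let $K$ be the field generated over $\mathbb Q$ by the entries of $\mathbf X$. We call $\mathbf X$ *full* if $x[0]x[n]\ne0$, the zeros of $P_{\mathbf x}$ are distinct, and the Galois group of $P_{\mathbf x}$ over $K$ contains $A_n$. This property does not depend on the constraint.

The constraint enters through the differences $\omega_a=w_a-w_{a+1}$. These equal $-1$ when $a\equiv j-1 \pmod N$, equal $1$ when $a\equiv N-1\pmod N$, and vanish otherwise. Define a skew-symmetric matrix $\mathbf E$ by setting, for $0\le q<p\le n$,

$$E(q,p)=\begin{cases}\omega_a,&p+q=2a+\ell+1\text{ for an integer }a\ge q,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 1.** *Let $N\ge2$, let $\mathbf X$ be full, and let $1\le i,j\le N-1$.*

*(a) If $\mathbf{Ex}\ne0$, then $R(i,-j)$ determines $\mathbf X$. Moreover, $Q(\mathbf x_\Gamma)\ne Q(\mathbf x)$ for every nonempty proper $\Gamma$, whether or not $\mathbf x_\Gamma$ is real.*

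*(b) If $\mathbf{Ex}=0$, then up to sign and reversal the solutions of (3) are $\mathbf x$ and the vectors $\mathbf x_{\{k\}}$ with $\beta_k$ real. These are pairwise inequivalent.*

We first draw two consequences, beginning with the conjecture of [5].

**Corollary 2.** *Each of the $(N-1)^2$ constraints determines almost every image.*

*Proof.* Almost every $\mathbf x$ has algebraically independent entries over $\mathbb Q$, and then its Galois group is $S_n$. The integer matrix $\mathbf E$ is nonzero, since $E(0,iN+j-1)=-1$. Hence $\mathbf{Ex}\ne0$ for such $\mathbf x$. ∎

**Corollary 3.** *The constraint $R(N-1,-(N-1))$ fails to determine a full image if and only if $N$ is odd, the first and last rows are multiples of $(1,0,1,\dots,0,1)$, and $P_{\mathbf x}$ has a real zero.*

*Proof.* Only $a=N-2$ and $a=N-1$ contribute to (4). The entries of $\mathbf{Ex}$ that are not identically zero are

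$$x[k-1]-x[k+1]\quad\text{and}\quad\tilde x[k-1]-\tilde x[k+1],\qquad0\le k\le N-1,$$

where terms with index $-1$ or $N$ are omitted. For even $N$, their vanishing forces $x[0]=0$. For odd $N$, it is equivalent to the stated pattern. ∎

To prove Theorem 1 we linearize $Q$. Let $\mathcal S_m$ be the space of symmetric polynomials in $\mathbb C[u,v]$ of degree at most $m$ in each variable. Equivalently, these are the polynomials of total degree at most $m$ in $u+v$ and $uv$. Thus $\dim\mathcal S_m=\binom{m+2}2$, and products of elements of $\mathcal S_m$ and $\mathcal S_{m'}$ span $\mathcal S_{m+m'}$.

Write $T_a$ for the coefficient of $u^av^{a+\ell}$ in $T$, and define $\Lambda(T)=\sum_aw_aT_a$ on $\mathcal S_n$. Then

$$Q(\mathbf y)=\Lambda\big(P_{\mathbf y}(u)P_{\mathbf y}(v)\big).$$

A zero $\beta$ contributes to this product the factor $L_\beta=(u-\beta)(v-\beta)$. After flipping it contributes

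$$L'_\beta=(1-\beta u)(1-\beta v)=L_\beta+(1-\beta^2)(1-uv).\tag{5}$$

### A. Flipping Several Zeros

Put $W=(1-uv)^2(1-u^2)(1-v^2)$. The point of the next proposition is that its conclusion does not involve the image.

**Proposition 4.** *Let the $\beta_k$ be distinct and nonzero, and let $2\le m\le n-2$. If $Q(\mathbf x_\Gamma)$ has the same value for all $\Gamma$ of size $m$, then $\Lambda(WS)=0$ for every $S\in\mathcal S_{n-4}$.*

*Proof.* Set $A=(1+u)(1+v)$, $B=(1-u)(1-v)$ and

$$M_{\alpha\beta}=(1+\alpha)(1+\beta)B-(1-\alpha)(1-\beta)A.$$

Expanding, with the help of (5), gives

$$D_{\alpha\beta}:=L'_\alpha L_\beta-L_\alpha L'_\beta=\tfrac12(\beta-\alpha)(1-uv)M_{\alpha\beta},$$

$$M_{\alpha\beta}M_{\gamma\delta}-M_{\alpha\delta}M_{\gamma\beta}=-4(\alpha-\gamma)(\beta-\delta)AB.$$

Since $W=(1-uv)^2AB$, the polynomial $W$ is a linear combination of $D_{\alpha\beta}D_{\gamma\delta}$ and $D_{\alpha\delta}D_{\gamma\beta}$ whenever $\alpha,\beta,\gamma,\delta$ are distinct.

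Split the zeros into a set $Z_1$ of size $m$ and a set $Z_2$ of size $n-m$. Choose distinct $\alpha,\beta\in Z_1$ and distinct $\gamma,\delta\in Z_2$, and put

$$S=\prod_{\zeta\in Z_1\setminus\{\alpha,\beta\}}L'_\zeta\prod_{\zeta\in Z_2\setminus\{\gamma,\delta\}}L_\zeta.\tag{6}$$

The polynomial $D_{\alpha\beta}D_{\gamma\delta}S$ is a sum of four products, two with each sign. Each product has one factor for every zero, and exactly $m$ of its factors are flipped. By hypothesis $\Lambda$ annihilates this sum. The same holds for $D_{\alpha\delta}D_{\gamma\beta}S$, so $\Lambda(WS)=0$.

It remains to show that the polynomials (6) span $\mathcal S_{n-4}$. We use the interpolation argument of Chung and Yao [10]. Among the $\binom{n-m}2$ possible products over $Z_2$, the one omitting $\{\gamma,\delta\}$ is the only one that is nonzero at $(u,v)=(\gamma,\delta)$. These products are therefore independent, and form a basis of $\mathcal S_{n-m-2}$. Since $L'_\zeta=\zeta^2L_{1/\zeta}$, the products over $Z_1$ likewise form a basis of $\mathcal S_{m-2}$. Multiplying the two bases gives a spanning set of $\mathcal S_{n-4}$. ∎

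**Proposition 5.** *For $N\ge3$ and every $(i,j)$, there is an $S\in\mathcal S_{n-4}$ with $\Lambda(WS)\ne0$.*

*Proof.* Let $d_a=w_a-2w_{a+1}+w_{a+2}$. With $T=(1-u^2)(1-v^2)S$, we have

$$\Lambda(WS)=\sum_{a=0}^{n-\ell-2}d_aT_a.$$

The sequence $w_0,\dots,w_{n-\ell}$ has at least three terms and takes exactly two values. It is therefore not affine, and $d_a\ne0$ for some $0\le a\le n-\ell-2$.

If $\ell\ge2$, take $S=u^av^{a+\ell-2}+u^{a+\ell-2}v^a$. The only monomial of $T$ whose $v$-degree exceeds its $u$-degree by $\ell$ is $u^av^{a+\ell}$. Hence $\Lambda(WS)=-d_a$ for $\ell>2$, and $\Lambda(WS)=-2d_a$ for $\ell=2$.

If $\ell=1$, then $j=N-1$. Take $S=u^{N-3}v^N+u^Nv^{N-3}$, which lies in $\mathcal S_{n-4}$ because $N\le N^2-5$. The same reasoning gives $\Lambda(WS)=-d_{N-1}=-1$. ∎

### B. Flipping One Zero

**Proposition 6.** *Let the $\beta_k$ be distinct and different from $\pm1$. Then $Q(\mathbf x_{\{k\}})=Q(\mathbf x)$ for all $k$ if and only if $\mathbf{Ex}=0$.*

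*Proof.* For polynomials $f,g$ of degree at most $n$, use the classical Bezoutian to define the skew-symmetric form

$$\Omega(f,g)=\Lambda\left((1-uv)\,\frac{f(u)g(v)-g(u)f(v)}{u-v}\right).$$

For $f=z^p$ and $g=z^q$ with $p>q$, the quotient is the sum of all $u^av^b$ with $a+b=p+q-1$ and $a,b\ge q$. Since $\Lambda((1-uv)T)=\sum_a\omega_aT_a$, we obtain $\Omega(z^p,z^q)=E(q,p)$. Thus $\mathbf{Ex}=0$ if and only if $\Omega(P_{\mathbf x},\cdot)=0$.

Let $g_k=P_{\mathbf x}/(z-\beta_k)$. For $f=P_{\mathbf x}$ and $g=g_k$, the quotient equals $g_k(u)g_k(v)$. By (5),

$$Q(\mathbf x_{\{k\}})-Q(\mathbf x)=(1-\beta_k^2)\,\Omega(P_{\mathbf x},g_k).$$

The claim follows because $P_{\mathbf x},g_1,\dots,g_n$ form a basis of the polynomials of degree at most $n$, and $\Omega(P_{\mathbf x},P_{\mathbf x})=0$. ∎

### C. Proof of Theorem 1

The Galois group $G$ contains $A_n$ and $n\ge3$, so $G$ is transitive on the sets of zeros of any given size. In particular, no zero is $\pm1$. A relation $\beta_k\beta_l=1$ with $k\ne l$ would hold for all pairs and give $\beta_2=\beta_3$. The $2n$ numbers $\beta_k^{\pm1}$ are therefore distinct. It follows that two vectors $\mathbf x_\Gamma$ agree up to sign and reversal only when their index sets are equal or complementary.

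Suppose that $Q(\mathbf x_\Gamma)=Q(\mathbf x)$, where $m=|\Gamma|$ satisfies $0<m<n$. Every $\sigma\in G$ fixes $Q(\mathbf x)\in K$ and sends $Q(\mathbf x_\Gamma)$ to $Q(\mathbf x_{\sigma\Gamma})$. The equality therefore holds for all sets of size $m$.

Propositions 4 and 5 exclude $2\le m\le n-2$, a range that is empty when $N=2$. By reversal we may then take $m=1$, and Proposition 6 gives $\mathbf{Ex}=0$. This proves (a).

If $\mathbf{Ex}=0$, the same argument leaves only single flips and their reversals. All of them satisfy the constraint, by Proposition 6. Finally, $\mathbf x_{\{k\}}$ is real exactly when $\beta_k$ is real, since otherwise its polynomial vanishes at $\bar\beta_k$ but not at $\beta_k$. This proves (b). ∎

### D. An Example

Both cases of Theorem 1 can occur for the same image. Let

$$\mathbf X=\begin{pmatrix}-3&0&-3\\0&0&1\\1&0&1\end{pmatrix},\qquad P_{\mathbf x}=z^8+z^6+z^5-3z^2-3.$$

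This polynomial is irreducible modulo 2, so $G$ is transitive. Its Newton polygon at 3 has a side of slope $-1/5$, so $5$ divides $|G|$ and $G$ contains a 5-cycle. A transitive group of degree 8 with a 5-cycle is primitive, and it contains $A_8$ by Jordan's theorem [11, Theorem 1.1]. Thus $\mathbf X$ is full.

By Descartes' rule there are two real zeros and three conjugate pairs. Hence $\mathbf r$ alone leaves 16 solutions up to sign and reversal. The outer rows have the pattern of Corollary 3, so the constraint $R(2,-2)$ used in [5] leaves exactly three.

For $R(1,-1)$, $R(1,-2)$ and $R(2,-1)$, the vector $\mathbf{Ex}$ has the entries $x[5]-x[7]$, $x[6]-x[4]$ and $x[8]$, respectively. All three equal 1, so each of these constraints determines $\mathbf X$.

## IV. Uniqueness on Thin Families of Images

We now apply Theorem 1 to two families of measure zero.

**Theorem 7.** *Let $N\ge4$ and $1\le i,j\le N-1$. Give all pixels except $X(0,1)$ arbitrary real values with $X(0,0)X(N-1,N-1)\ne0$. Then $R(i,-j)$ determines $\mathbf X$ for all but at most $2^n-2$ real values of $X(0,1)$.*

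The position of the free pixel matters. All the constraints vanish on diagonal images, so such images keep the 1D ambiguities of their diagonal however a diagonal pixel is varied.

**Theorem 8.** *Fix $H$. Draw $\mathbf X$ uniformly from the images with entries in $\{0,\dots,H-1\}$, $X(0,0)\ne0$ and $X(N-1,N-1)=1$. Let $p_N$ be the probability that each of the $(N-1)^2$ constraints determines $\mathbf X$ among all real images.*

*(a) If $H\ge35$, then $p_N\ge1-O_H(N^{-c})$ for an absolute constant $c>0$.*

*(b) If $H=2$, then $p_N\to1$ as $N\to\infty$.*

Part (b) relies on the recent preprint [12], which is used nowhere else. The normalization of the last pixel comes from the quoted results on monic polynomials.

Both proofs need some information about $\mathbf E$.

**Proposition 9.** *(a) If $i=N-1$ and $j\le N/2$, then one entry of $\mathbf{Ex}$ is $x[n]$.*

*(b) In all other cases, at least $N/2$ rows of $\mathbf E$ have their first nonzero entries in distinct columns among $1,\dots,n-1$.*

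*(c) The row of $\mathbf E$ with index 1 is nonzero if $(i,j)\ne(N-1,1)$.*

*Proof.* Let $q\le N-1$. An entry $E(q,p)$ with $p<q$ is either zero or $-\omega_a$ with $0\le a\le q-\ell-1\le j-2$. In both cases it vanishes. Hence

$$(\mathbf{Ex})[q]=\sum_{a\ge q}\omega_a\,x[2a+\ell+1-q],$$

with indices above $n$ omitted.

For $0\le q<j$, the first term has $a=j-1$ and lies in column $iN+j-1-q$. For $j\le q<N$, the first possible term has $a=N-1$ and lies in column $(i+2)N-1-j-q$. The first family of columns always lies in $[1,n-1]$, and so does the second when $i\le N-2$. The families have $j$ and $N-j$ members, which gives (b) and (c). For (a), take $q=N-j$ in the second family; its column is $n$. ∎

### A. Proof of Theorem 7

The following fact is proved in the Appendix.

**Proposition 10.** *Let $n=N^2-1$ with $N\ge4$, and let $f\in\mathbb R[z]$ have degree $n$ and $f(0)\ne0$. Then $f(z)+Tz$ is separable over $\mathbb R(T)$, and its Galois group contains $A_n$.*

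Let $K_0$ be the field generated by the fixed pixels. Write $P_{\mathbf x}=f(z)+tz$ with $t=X(0,1)$, and first take $t$ transcendental over $K_0$. The Galois group over $K_0(t)\cong K_0(T)$ contains the group over $\mathbb R(T)$, so $\mathbf X$ is full.

If $(i,j)=(N-1,1)$, then $\mathbf{Ex}\ne0$ by Proposition 9(a). Otherwise, Proposition 9(c) and skew-symmetry show that some entry of $\mathbf{Ex}$ is $\pm t$ plus an element of $K_0$, and again $\mathbf{Ex}\ne0$. Theorem 1(a) now shows that

$$\Delta=\prod_\Gamma\big(Q(\mathbf x_\Gamma)-Q(\mathbf x)\big)\ne0.$$

Here the product takes one set from each of the $M=2^{n-1}-1$ complementary pairs of nonempty proper sets.

By (1), $\Delta$ is $x[n]^{2M}$ times a symmetric polynomial in the zeros, of degree at most $2M$ in each. By the fundamental theorem on symmetric polynomials, it is a form of degree $2M$ in $\mathbf x$. As a polynomial in $t$ it is nonzero, so it has at most $2M=2^n-2$ zeros. For every other real $t$, problem (3) has only trivial solutions. ∎

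### B. Proof of Theorem 8

In case (a) of Proposition 9, $\mathbf{Ex}$ is never zero. In case (b), condition on all pixels outside the distinguished columns. The selected rows then form a triangular system with at most one solution, so $\Pr(\mathbf{Ex}=0)\le H^{-N/2}$. Theorem 1 gives

$$1-p_N\le\Pr(\mathbf X\text{ is not full})+(N-1)^2H^{-N/2}.\tag{7}$$

Bary-Soroker, Koukoulopoulos and Kozma [13, Theorems 1(a) and 6] consider a uniformly random monic polynomial of degree $n$ with nonzero constant term, whose lower coefficients lie in a fixed set of at least 35 consecutive integers. They prove that for large $n$ its Galois group is $A_n$ or $S_n$ with probability at least $1-n^{-c}$, where $c>0$ is absolute. With (7), this gives (a).

For $H=2$, the polynomial $P_{\mathbf x}$ is uniform among the monic $0,1$ polynomials of degree $n$ with constant term 1. Kogler [12] proves that it is irreducible with probability tending to one. Bary-Soroker and Kozma [14] (see also [15, Section 1.2]) treat independent lower coefficients uniform on a fixed interval of integers. They show that the probability of being irreducible with Galois group not containing $A_n$ tends to zero. Conditioning on the constant term at most doubles this probability. Hence $\mathbf X$ is full with probability tending to one, and (7) gives (b). ∎

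## V. Arbitrary Polynomial Constraints

For uniqueness almost everywhere, the special form (2) is not needed. In this section $n\ge3$ is any integer. For complex signals, $r[\ell]=\sum_a\overline{x[a]}x[a+\ell]$, and the trivial ambiguities are global phase and conjugate reversal.

**Theorem 11.** *(a) Let $F$ be a real polynomial on $\mathbb R^{n+1}$. Then $\mathbf r$ and $F(\mathbf x)$ determine almost every $\mathbf x$ up to trivial ambiguities if and only if $F$ is not a polynomial in $\mathbf r$, $P_{\mathbf x}(1)$ and $P_{\mathbf x}(-1)$.*

*(b) Let $F$ be a polynomial in $\mathbf x$ and $\bar{\mathbf x}$ on $\mathbb C^{n+1}$ that is invariant under global phase. Then $\mathbf r$ and $F(\mathbf x)$ determine almost every $\mathbf x$ up to trivial ambiguities if and only if $F$ is not a polynomial in $r[-n],\dots,r[n]$.*

*In the excluded cases, uniqueness fails almost everywhere.*

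The choice $F=|x[k]|^2$ in (b) is the setting of [7, Theorem 3.4].

The theorem also extends Corollary 2 to real or complex rectangular arrays of any dimension, and to *every* linear function of $\mathbf R$ that is not already a linear function of $\mathbf r$. In the complex case this is immediate. In the real case, the excluded quadratic forms are the combinations of the $r[\ell]$ and $P_{\mathbf x}(1)P_{\mathbf x}(-1)$. The last form cannot occur, because it gives the squares $x[a]^2$ alternating coefficients, while a linear function of $\mathbf R$ gives them equal ones.

### A. Proof for Real Signals

For almost every $\mathbf x$, the numbers $\beta_k^{\pm1}$ are distinct. Flipping a conjugate pair, or two real zeros, then gives a nontrivial real solution with the same values at $z=\pm1$. This settles the excluded case.

Almost every $\mathbf x$ also has entries that are algebraically independent over the field generated by the coefficients of $F$. The same is then true of $x[n],\beta_1,\dots,\beta_n$. Suppose that such an $\mathbf x$ has a nontrivial solution, so that $F(\epsilon\mathbf x_\Gamma)=F(\mathbf x)$ with $\epsilon=\pm1$ and $0<|\Gamma|<n$. This equality must be a polynomial identity. We show that $F$ is of the excluded form.

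Write $P_{\mathbf x}=\prod_k(a_kz+b_k)$, and let $\Phi$ be $F$ expressed in these variables. A flip is the map $\tau_\Gamma$ that exchanges $a_k$ and $b_k$ for $k\in\Gamma$. The identity says that $\Phi\circ\tau_\Gamma=F(\epsilon\mathbf x)$. By symmetry it holds for every set of size $|\Gamma|$. Every two-element set is the symmetric difference of two such sets, so $\Phi$ is invariant under any two simultaneous exchanges.

The homogeneous parts of $F$ inherit this invariance, so we may assume that $F$ is homogeneous. Put $s_k=b_k+a_k$ and $t_k=b_k-a_k$. An exchange changes the sign of $t_k$. In each monomial of $\Phi$, the exponents of the $t_k$ therefore have a common parity. So do those of the $s_k$, because $\Phi$ is homogeneous of the same degree in every pair $(s_k,t_k)$.

Since $\prod s_k=P_{\mathbf x}(1)$ and $\prod t_k=P_{\mathbf x}(-1)$, the polynomial $\Phi$ is a sum of terms

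$$P_{\mathbf x}(1)^\mu P_{\mathbf x}(-1)^\nu\,\Theta(s_1^2,t_1^2,\dots,s_n^2,t_n^2),\qquad\mu,\nu\in\{0,1\}.$$

Each $\Theta$ is symmetric in the pairs and homogeneous of a common degree in each. By the fundamental theorem on symmetric polynomials, it is a polynomial in the coefficients of the binary form $\prod_k(s_k^2\xi-t_k^2\eta)$. These coefficients are linear functions of $\mathbf r$, because

$$4^nP_{\mathbf x}P_{\tilde{\mathbf x}}=\prod_k\big(s_k^2(1+z)^2-t_k^2(1-z)^2\big)$$

and the polynomials $(1+z)^{2n-2m}(1-z)^{2m}$ are linearly independent. Thus $F$ is of the excluded form. ∎

### B. Proof for Complex Signals

The excluded case follows from the known nonuniqueness given $\mathbf r$ alone [3].

For the converse, let $P^*(z)=z^n\overline{P(1/\bar z)}$. The coefficients of $P_{\mathbf x}P_{\mathbf x}^*$ are the $r[\ell]$. Write $F=\Phi(P_{\mathbf x},P_{\mathbf x}^*)$, where $\Phi(P,S)$ is polynomial in the coefficients of $P$ and $S$. By phase invariance, each monomial has equal degree in $P$ and in $S$. For $P,S$ of degree $n$ we therefore have

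$$\Phi(P,S)=\varphi(c,\alpha_1,\dots,\alpha_{2n})$$

for a polynomial $\varphi$. Here $c$ is the coefficient of $z^{2n}$ in $PS$, and the two halves of $\alpha$ list the zeros of $P$ and of $S$. The polynomial $\varphi$ is symmetric in each half.

For almost every $\mathbf x$, the numbers $c,\alpha_1,\dots,\alpha_{2n}$ are algebraically independent over the field generated by the coefficients of $F$. The zeros of a nontrivial solution are indexed by an $n$-element set $I$ that meets both halves. Equality of the values of $F$ then gives the identity $\varphi(c,\alpha)=\varphi(c,\alpha_I,\alpha_{I^c})$. Hence $\varphi$ is invariant under a transposition joining the halves, and so under all of $S_{2n}$.

It follows that $c^m\Phi(P,S)=U(PS)$ for some polynomial $U$ in the coefficients of $PS$ and some $m\ge0$. Choose $m$ minimal. If $m>0$, then $U$ vanishes on all polynomials of degree below $2n$, since each is a product of two polynomials of degree at most $n$. Then $c$ divides $U$, contrary to minimality. Thus $m=0$, and $F$ is a polynomial in $\mathbf r$. ∎

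## VI. Conclusion

Each of the constraints that separate 2D from 1D phase retrieval is enough for uniqueness almost everywhere, as conjectured in [5]. For images with Galois group $A_n$ or $S_n$, we listed all solutions. This gave uniqueness with a single free pixel, and for most normalized images with two or at least 35 gray levels. All results concern exact data. They do not address stability under noise or the cost of recovering a general real image.

## Appendix

We prove Proposition 10. Monodromy groups of Laurent polynomials were classified by Müller [16], and the argument below follows that approach in the case we need. It uses the following theorem, due to Müller and stated in [11, Theorem 1.2(2)], which depends on the classification of finite simple groups.

*Let $G$ be a primitive group of degree $n$ that contains an $(n-1)$-cycle but does not contain $A_n$. Then one of the following holds:*

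1. *$G$ is affine and $n$ is a prime power;*
2. *$G$ is $\mathrm{PSL}_2(p)$ or $\mathrm{PGL}_2(p)$ acting on the projective line, with $p\ge5$ prime and $n=p+1$;*
3. *$G$ is $M_{11}$ or $M_{12}$ with $n=12$, or $M_{24}$ with $n=24$.*

The rational function $-f(z)/z$ has degree $n$, so $f+Tz$ is irreducible and separable over $\mathbb C(T)$. Let $G$ be its Galois group over $\mathbb R(T)$. The group $G_0\subseteq G$ over $\mathbb C(T)$ is the monodromy group of this function. The poles have orders $1$ and $n-1$, so the branch cycle at infinity is an $(n-1)$-cycle. Hence $G_0$ and $G$ are doubly transitive, and therefore primitive. We exclude the three cases.

*Case 1.* The number $n=(N-1)(N+1)$ is a prime power only for $N=2,3$.

*Case 2.* Let $g_1,\dots,g_s$ be the branch cycles at the finite branch points. They generate $G_0$, and their product is an $(n-1)$-cycle. Write $\operatorname{ind}g$ for $n$ minus the number of cycles of $g$. The Riemann–Hurwitz formula gives

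$$\sum_{k=1}^s\operatorname{ind}g_k=(2n-2)-(n-2)=n,$$

so $s\ge2$.

An element of order $e>1$ in $\mathrm{PGL}_2(p)$ fixes at most two points, and its nontrivial powers fix the same points. Its index is therefore at least $(n-2)(1-1/e)$. Unless $s=2$ and both elements are involutions, the sum is at least $\frac76(n-2)$, which exceeds $n$ since $n\ge15$. In the remaining situation $G_0$ is dihedral of order $2(n-1)$. This order is not divisible by $n$, contradicting transitivity.

*Case 3.* Only $n=24$ has the form $N^2-1$. The simple group $M_{24}$ lies in $A_{24}$, so the discriminant of $f+Tz$ would be a square in $\mathbb R(T)$. For large real $t$, however, $f+tz$ has one zero near the origin and 23 zeros asymptotic to the 23rd roots of a large real number. Exactly two zeros are real and the rest form 11 conjugate pairs. The discriminant is then negative, a contradiction.

Hence $G$ contains $A_n$. ∎
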